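# Optimal augmentation spaces for restarted GMRES with normal and Hermitian matrices

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Each run of GMRES(m,k) adds a space of dimension at most $k$ to a Krylov subspace of dimension $m$. We ask which space is best in the worst case over the initial residual, when it may depend on the matrix $A$ but not on that residual. For normal $A$ we prove that an invariant subspace is best among all spaces for one run, and also for any number of runs if $k$ vectors are available in total. The optimal factor is the minimum of the $(k+1)$st singular value of $p(A)$ over the residual polynomials $p$. Hence, for normal matrices, $k$ fixed vectors can remove stagnation only if an invariant subspace of dimension at most $k$ can. For Hermitian $A$ and the same space in all runs we find the optimal asymptotic convergence factor. It is attained by combinations of at most two eigenvectors, and it can vanish while that of every invariant subspace of dimension less than $2k$ is arbitrarily close to one. For an arbitrary non-singular matrix, the formula for one run holds up to a shift of $m-1$ in the index of the singular value, and a shift of order $m$ is necessary.

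KEY WORDS: restarted GMRES; augmented Krylov subspace; stagnation; worst-case convergence; Borsuk–Ulam theorem

## 1. INTRODUCTION

Let the non-singular system

$$Ax=b,\qquad A\in\mathbb F^{n\times n},\quad x,b\in\mathbb F^n,\quad \mathbb F\in\{\mathbb R,\mathbb C\}\tag{1}$$

be solved by the restarted method GMRES(m) [1]. This method may converge slowly or stagnate. A standard remedy, due to Morgan [2], is to add $k$ further vectors to the Krylov subspace in every run, usually approximate eigenvectors. The resulting method is denoted by GMRES(m,k).

The existing theory mostly takes the added space as given. Saad [3] bounded the residual for nearly invariant spaces, and Eiermann, Ernst and Schneider [4] analysed and compared several acceleration strategies. Zítko [5] gave convergence conditions that are independent of the initial approximation, for arbitrary, invariant and nearly invariant spaces. He observed that stagnation disappears if one can find a space $\mathscr Y$ such that no stagnating vector of GMRES(m) is orthogonal to $A\mathscr Y$. His estimates improve for invariant spaces but not for arbitrary ones. Since they are upper bounds, they leave open how many vectors are needed and whether some other space would do better than an invariant one.

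Optimal spaces are known when the Krylov step is replaced by a fixed linear iteration. In two-level multigrid methods, a coarse space of eigenvectors minimizes the energy norm of the error operator [6]. Ciaramella and Vanzan [7] showed that it need not minimize the spectral radius; they treated one-dimensional coarse spaces analytically and larger ones numerically.

GMRES, however, chooses its polynomial after seeing the residual, so a lower bound for every fixed polynomial is not a lower bound for the method. Without augmentation, Greenbaum and Gurvits [8] and Joubert [9] proved that the order of the two choices is irrelevant if $A$ is normal or $m=1$. In general it matters [10, 11]; see Reference [12] for a recent account. The theorem for normal matrices does not cover a non-invariant added space, because the projected powers of $A$ are then in general neither normal nor commuting.

In this paper we prove lower bounds that hold for all added spaces. Let $\mathscr P_m^*$ be the set of polynomials over $\mathbb F$ of degree at most $m$ with $p(0)=1$, and put

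$$E_k=\inf_{p\in\mathscr P_m^*}\sigma_{k+1}(p(A)).\tag{2}$$

The results are the following.

1. If $A$ is normal, the best worst-case factor of one run with $k$ added vectors is $E_k$, and an invariant subspace attains it. If $k$ vectors are distributed over $l$ runs in any way, the best worst-case reduction is $E_k^l$ (Theorem 3.2). This gives the exact number of fixed vectors needed to remove stagnation (Corollary 3.3).
2. If $A$ is Hermitian and one space is used in all runs, the best asymptotic factor is the least $\gamma\ge0$ such that, for some real $p\in\mathscr P_m^*$, the matrix $p(A)$ has at most $k$ eigenvalues above $\gamma$ and at most $k$ below $-\gamma$. We construct an optimal space; in general no invariant subspace is optimal (Theorem 3.4).
3. For every non-singular $A$, the best worst-case factor of one run lies between $E_{k+m-1}$ and $E_k$ (Theorem 3.6).

Throughout, the added spaces are prescribed independently of the initial residual, and the Krylov subspace is generated by $A$ itself. We do not treat spaces computed from the current iteration, nor deflated methods that generate the Krylov subspace with a projected matrix [13, 14].

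Section 2 defines the method and its convergence factors. The theorems are proved in Section 3. Section 4 gives examples showing that the differences between the three results are real.

We use the Euclidean norm and assume exact arithmetic. Vectors and subspaces are taken over $\mathbb F$, and $S_n$ is the unit sphere of $\mathbb F^n$. The eigenvalues $\lambda_1,\dots,\lambda_n$ of $A$ are counted with multiplicity. Singular values are ordered decreasingly, with $\sigma_j=0$ for $j>n$. The integers $m\ge1$ and $0\le k<n$ are fixed, and $\mathscr K_m(A,r)=\operatorname{span}\{r,Ar,\dots,A^{m-1}r\}$.

## 2. FORMULATION OF GMRES(m,k)

Let a run start with the residual $r$, and let the space $\mathscr Y$ be added. The new residual $r_+$ is uniquely determined by

$$r-r_+\in\mathscr M,\qquad r_+\perp\mathscr M,\qquad\text{where }\mathscr M=A\mathscr K_m(A,r)+A\mathscr Y.\tag{3}$$

No assumption on the dimension of $\mathscr M$ is needed. Let $P$ be the orthogonal projector onto $\mathscr L=(A\mathscr Y)^\perp$. Then $r_+$ is the shortest of the vectors $Pp(A)r$, so that

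$$\|r_+\|=\min_{p\in\mathscr P_m^*}\|Pp(A)r\|.\tag{4}$$

Since $p(A)r-r_+\in\mathscr M$, we also have

$$r_+^Hp(A)r=\|r_+\|^2\qquad\text{for all }p\in\mathscr P_m^*.\tag{5}$$

We write $r_l$ for the residual after $l$ runs. If $\mathscr Y$ is added in all runs, we define the factor of one run and the asymptotic factor by

$$\psi(\mathscr Y)=\max_{r_0\in S_n}\|r_1\|,\qquad \rho(\mathscr Y)=\sup_{r_0\in S_n}\limsup_{l\to\infty}\|r_l\|^{1/l}.$$

The maximum exists because (4) is upper semicontinuous in $r$. Clearly $\rho(\mathscr Y)\le\psi(\mathscr Y)\le1$. The next lemma is Zítko's condition [5, Corollary 3.2] together with its immediate converse.

**Lemma 2.1**
Let $\mathscr Y$ be added in all runs. The following statements are equivalent.

(a) The method converges for every initial approximation.

(b) The only $w\in\mathscr L$ with $w^HA^jw=0$ for $j=1,\dots,m$ is $w=0$.

(c) $\psi(\mathscr Y)<1$.

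*Proof*
By (3), we have $\|r_+\|=\|r\|$ if and only if $r_+=r$, that is, if and only if $r\perp\mathscr M$. This is the system in (b) with $w=r$. Hence (a) implies (b), and (b) implies (c). Finally, (c) implies (a) because $\|r_l\|\le\psi(\mathscr Y)^l\|r_0\|$. □

In this situation we say that $\mathscr Y$ *removes stagnation*.

An upper bound for the best $\psi$ is easy to obtain. If $A\mathscr Y$ is spanned by the first $k$ left singular vectors of $p(A)$, then $\|Pp(A)\|=\sigma_{k+1}(p(A))$. Therefore

$$\inf_{\dim\mathscr Y\le k}\psi(\mathscr Y)\le E_k.\tag{6}$$

## 3. THEORETICAL ANALYSIS OF OPTIMAL AUGMENTATION

We use two known topological facts.

**(B1)** Every continuous odd map $S_{k+1}\to\mathbb F^k$ has a zero.

**(B2)** Let $\Phi_1,\Phi_2:S_{k+1}\times S_{k+1}\to\mathbb F^k$ be continuous. Let $\Phi_1$ be odd in the first variable and even in the second, and let $\Phi_2$ be even in the first and odd in the second. Then $\Phi_1$ and $\Phi_2$ have a common zero.

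For $\mathbb F=\mathbb R$, (B1) is the Borsuk–Ulam theorem [15], and (B2) is a special case of its extension to products of spheres [16–18]. The complex statements follow because $\mathbb C^k=\mathbb R^{2k}$ and the unit sphere of $\mathbb C^{k+1}$ contains that of $\mathbb R^{2k+1}$.

The plan is to take one bad residual for each choice of $k$ eigenvalues and to join these residuals into a whole sphere of bad residuals. The construction is modelled on the use of the moment curve in Bárány's proof of Kneser's conjecture (see Reference [15]) and on the high connectivity of moment-angle complexes of neighbourly simplicial complexes [19].

For $x\in S_{k+1}$ and $i=1,\dots,n$ put

$$x[i]=x_1+x_2i+\dots+x_{k+1}i^k.$$

At most $k$ of these $n$ numbers vanish. Let $J,J'$ range over the $k$-element subsets of $\{1,\dots,n\}$, and define

$$w_J(x)=\prod_{i\notin J}|x[i]|\Bigg/\sum_{J'}\prod_{i\notin J'}|x[i]|.$$

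The denominator is positive. The functions $w_J$ are continuous, even and non-negative, their sum is one, and

$$x[i]=0\ \text{ and }\ w_J(x)>0\quad\Longrightarrow\quad i\in J.\tag{7}$$

Let $s_i(x)=x[i]/|x[i]|$, with $s_i(x)=0$ if $x[i]=0$. The function $s_i$ is odd and bounded, and it is continuous where $x[i]\neq0$. Hence its product with a continuous function that vanishes wherever $x[i]=0$ is continuous.

First let $A$ be normal. There is an orthonormal basis $z_1,\dots,z_n$ of $\mathbb F^n$ such that

$$\Big\|p(A)\sum_i\xi_iz_i\Big\|^2=\sum_i|p(\lambda_i)|^2|\xi_i|^2\qquad\text{for all }p\in\mathscr P_m^*,\ \xi\in\mathbb F^n.\tag{8}$$

For $\mathbb F=\mathbb C$ we take eigenvectors. For $\mathbb F=\mathbb R$ we take a real Schur basis; on the plane belonging to a pair $\lambda,\bar\lambda$, the matrix $p(A)$ acts as $|p(\lambda)|$ times a rotation. In both cases

$$E_k=\min_J\ \min_{p\in\mathscr P_m^*}\ \max_{i\notin J}|p(\lambda_i)|.\tag{9}$$

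**Lemma 3.1**
If $A$ is normal, there is a continuous odd map $u:S_{k+1}\to S_n$ such that

$$\|p(A)u(x)\|\ge E_k\qquad\text{for all }x\in S_{k+1},\ p\in\mathscr P_m^*.$$

*Proof*
Let $\Delta_J$ be the compact simplex of non-negative vectors $t\in\mathbb R^n$ with $\sum_it_i=1$ and $t_i=0$ for $i\in J$. The function $\sum_it_i|p(\lambda_i)|^2$ is continuous, linear in $t$ and convex in $p$. The minimax theorem [20] and (9) give

$$\max_{t\in\Delta_J}\ \inf_p\sum_it_i|p(\lambda_i)|^2=\inf_p\ \max_{i\notin J}|p(\lambda_i)|^2\ge E_k^2.$$

(The equality is the result of References [8, 9].) Choose a maximizer $t^J$ for every $J$, and put

$$t(x)=\sum_Jw_J(x)t^J,\qquad u(x)=\sum_is_i(x)\sqrt{t_i(x)}\,z_i.$$

By (7), $t_i(x)=0$ whenever $x[i]=0$. Hence $u$ is continuous, and its $i$th coordinate has squared modulus $t_i(x)$ for every $x$. In particular $\|u(x)\|=1$. The map $u$ is odd because $t$ is even. Finally, (8) gives

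$$\|p(A)u(x)\|^2=\sum_Jw_J(x)\sum_it_i^J|p(\lambda_i)|^2\ge E_k^2.\qquad\square$$

**Theorem 3.2**
Let $A$ be normal.

(i) Let the space $\mathscr Y_l$ be added in the $l$th run, where $\sum_{l\ge1}\dim\mathscr Y_l\le k$. Then there is $r_0\in S_n$ such that $\|r_l\|\ge E_k\|r_{l-1}\|$ for all $l\ge1$.

(ii) There is an invariant subspace $\mathscr Z$ of dimension at most $k$ with the following property. If $\mathscr Z$ is added in the first run and nothing is added later, then $\|r_l\|\le E_k\|r_{l-1}\|$ for all $r_0$ and all $l\ge1$.

Moreover,

$$\min_{\dim\mathscr Y\le k}\psi(\mathscr Y)=\psi(\mathscr Z)=E_k,\qquad \min_{\substack{\dim\mathscr Y\le k\\ \mathscr Y\text{ invariant}}}\rho(\mathscr Y)=E_k.\tag{10}$$

*Proof*
(i) We may assume $E_k>0$. Let $G(r)$ be the residual after one run of GMRES(m) without augmentation. The map $G$ is odd.

We claim that $G$ is continuous at every $r$ with $G(r)\ne0$. If $Ar,\dots,A^mr$ were linearly dependent, then cancelling a power of $A$ would give $p(A)r=0$ for some $p\in\mathscr P_m^*$, and so $G(r)=0$. Thus these vectors are independent at and near $r$, and the orthogonal projector onto their span is continuous there.

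Next we recall an inequality of Vecharynski and Langou [21]. Write $G^2(r)=G(G(r))=p(A)G(r)$ with $p\in\mathscr P_m^*$. By (5) and the normality of $p(A)$,

$$\|G(r)\|^2=G(r)^Hp(A)r\le\|p(A)^HG(r)\|\,\|r\|=\|G^2(r)\|\,\|r\|.$$

So the quotients of successive residual norms do not decrease.

Let $u$ be the map of Lemma 3.1, and put $u_l(x)=G^l(u(x))$. We have $\|u_1(x)\|\ge E_k$, and therefore

$$\|u_l(x)\|\ge E_k\|u_{l-1}(x)\|>0\qquad\text{for all }l\ge1,\ x\in S_{k+1}.\tag{11}$$

In particular, every $u_l$ is continuous and odd.

Consider the functions $x\mapsto(Ay)^Hu_l(x)$, where $l\ge1$ and $y$ runs through a basis of $\mathscr Y_l$. There are at most $k$ of them. By (B1) they have a common zero $x$, so $u_l(x)\perp A\mathscr Y_l$ for all $l$.

Take $r_0=u(x)$. If $r_{l-1}=u_{l-1}(x)$, then $u_l(x)$ satisfies both conditions (3) for the augmented run, and hence $r_l=u_l(x)$. Thus the added vectors have no effect for this $r_0$, and (11) proves (i).

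(ii) Let $p$ attain (2), and let $\mathscr Z$ be spanned by those $z_i$ for which $|p(\lambda_i)|>E_k$. Then $\dim\mathscr Z\le k$. Both $\mathscr Z$ and $\mathscr Z^\perp$ are invariant; in the real case conjugate eigenvalues are selected together. We have $A\mathscr Z=\mathscr Z$ and $\|Pp(A)\|\le E_k$, which settles the first run. All later runs start in $\mathscr Z^\perp$, where the norm of $p(A)$ is at most $E_k$.

The first formula in (10) is the case $l=1$ of (i) and (ii). For the second, note that the orthogonal complement of any invariant subspace of a normal matrix is invariant. Adding such a subspace in all runs is therefore the same as adding it only in the first, and (i) and (ii) apply again. □

For normal matrices this settles the problem of finding a space that satisfies Zítko's condition.

**Corollary 3.3**
Let $A$ be normal. The following statements are equivalent.

(a) Some space of dimension at most $k$ removes stagnation.

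(b) Some invariant subspace of dimension at most $k$ removes stagnation.

(c) There is a polynomial $q$ over $\mathbb F$ of degree at most $m$ such that $q(0)=0$ and $\operatorname{Re}q(\lambda_i)>0$ for at least $n-k$ indices $i$.

*Proof*
By Lemma 2.1 and (10), both (a) and (b) are equivalent to $E_k<1$. If $|p(\lambda_i)|<1$ for $n-k$ indices, then $q=1-p$ satisfies (c). Conversely, if (c) holds, then $p=1-\tau q$ with small $\tau>0$ shows that $E_k<1$. □

*Remark 3.1*
If $k$ prescribed vectors are added in each run, possibly different ones every time, then Theorem 3.2 gives, for each $l$, an $r_0\in S_n$ with $\|r_l\|\ge E_{lk}^{\,l}$.

*Remark 3.2*
Let $A=VNV^{-1}$ with $N$ normal. By (3), $\|r_+\|$ is the distance from $r$ to $\mathscr M$. Passing from $(A,r,\mathscr Y)$ to $(N,V^{-1}r,V^{-1}\mathscr Y)$ changes $\|r_+\|/\|r\|$ by at most the factor $\kappa=\|V\|\|V^{-1}\|$. Hence some invariant subspace of $A$ minimizes $\psi$ up to the factor $\kappa^2$.

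In the second part of this section $A$ is Hermitian, the $z_i$ are eigenvectors, and the same space is added in all runs. From the second run on, the starting residual already lies in $\mathscr L$. An invariant subspace gains nothing from this, but other spaces can.

Let $F_k$ be the least $\gamma\ge0$ for which some $p\in\mathscr P_m^*$ with real coefficients satisfies

$$\#\{i:p(\lambda_i)>\gamma\}\le k\qquad\text{and}\qquad\#\{i:p(\lambda_i)<-\gamma\}\le k.\tag{12}$$

Equivalently, $F_k=\min_{J,J'}\gamma_{J,J'}$, where $\gamma_{J,J'}$ is the value of the linear program

$$\min\big\{\gamma\ge0:\ p(\lambda_i)\le\gamma\ \ (i\notin J),\quad -p(\lambda_i)\le\gamma\ \ (i\notin J')\big\}\tag{13}$$

in $\gamma$ and the $m$ free real coefficients of $p$. In particular, the least $\gamma$ exists. Since the $\lambda_i$ are real, real polynomials suffice in (9), and so

$$E_{2k}\le F_k\le E_k.\tag{14}$$

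Let $p$ satisfy (12) with $\gamma=F_k$, and write $\pi_i=p(\lambda_i)$. Form as many disjoint pairs $(i,j)$ with $\pi_i>F_k$ and $\pi_j<-F_k$ as possible. Let $\mathscr Y_*$ be spanned by the vectors

$$\frac{\sqrt{\pi_i}}{\lambda_i}\,z_i+\frac{\sqrt{-\pi_j}}{\lambda_j}\,z_j\tag{15}$$

for these pairs, and by the $z_i$ for the unpaired indices with $|\pi_i|>F_k$. The dimension of $\mathscr Y_*$ is the larger of the two counts in (12), so it is at most $k$.

**Theorem 3.4**
Let $A$ be Hermitian.

(i) If any space $\mathscr Y$ of dimension at most $k$ is added in all runs, then there is $r_0\neq0$ such that $\|r_l\|\ge F_k\|r_{l-1}\|$ for all $l\ge1$.

(ii) If $\mathscr Y_*$ is added in all runs, then $\|r_l\|\le F_k\|r_{l-1}\|$ for all $r_0$ and all $l\ge2$.

Consequently

$$\min_{\dim\mathscr Y\le k}\rho(\mathscr Y)=\rho(\mathscr Y_*)=F_k.$$

*Proof*
(i) We may assume $F_k>0$. The program (13) is feasible and bounded below. Linear programming duality yields multipliers $\alpha_i,\beta_i\ge0$, with $\alpha_i=0$ on $J$ and $\beta_i=0$ on $J'$, such that

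$$\sum_i(\alpha_i+\beta_i)\le1,\qquad\sum_i(\alpha_i-\beta_i)=\gamma_{J,J'},\qquad\sum_i(\alpha_i-\beta_i)\lambda_i^j=0\quad(j=1,\dots,m).$$

The vector $\mu^{J,J'}=\alpha-\beta$ is non-positive on $J$ and non-negative on $J'$. It lies in the convex set of all $\mu\in\mathbb R^n$ with

$$\sum_i|\mu_i|\le1,\qquad\sum_i\mu_i\ge F_k,\qquad\sum_i\mu_i\lambda_i^j=0\quad(j=1,\dots,m).\tag{16}$$

For $x,y\in S_{k+1}$ put

$$\mu(x,y)=\sum_{J,J'}w_J(x)\,w_{J'}(y)\,\mu^{J,J'}.$$

This vector satisfies (16) and is even in each variable. By (7), $\mu_i(x,y)\le0$ if $x[i]=0$, and $\mu_i(x,y)\ge0$ if $y[i]=0$. With $\mu_i^\pm=\max\{\pm\mu_i,0\}$, the maps

$$f(x,y)=\sum_is_i(x)\sqrt{\mu_i^+(x,y)}\,z_i,\qquad g(x,y)=\sum_is_i(y)\sqrt{\mu_i^-(x,y)}\,z_i$$

are therefore continuous, and their coordinates have squared moduli $\mu_i^+$ and $\mu_i^-$. The map $f$ is odd in $x$ and even in $y$, while $g$ is even in $x$ and odd in $y$. We apply (B2) to the inner products of $f$ and $g$ with a basis of $A\mathscr Y$, and obtain a point $(x,y)$ at which both $f$ and $g$ lie in $\mathscr L$.

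At this point put $r_0=f+g$ and $v=f-g$. Both lie in $\mathscr L$. Since $f$ and $g$ involve disjoint sets of eigenvectors,

$$\|r_0\|^2=\|v\|^2=\sum_i|\mu_i|\in(0,1].$$

For every $p\in\mathscr P_m^*$, real or not, (16) gives

$$v^HPp(A)r_0=v^Hp(A)r_0=\sum_i\mu_ip(\lambda_i)=\sum_i\mu_i\ge F_k\|v\|\,\|r_0\|.$$

By (4), $\|r_1\|\ge F_k\|r_0\|$.

It remains to show that the quotients do not decrease. All residuals, including $r_0$, lie in $\mathscr L$. Let $l\ge1$, write $r_{l+1}=Pp(A)r_l$, and let $\bar p\in\mathscr P_m^*$ have the conjugate coefficients. By (5),

$$r_{l+1}^Hr_{l-1}=r_l^H\bar p(A)r_{l-1}=\|r_l\|^2.$$

Hence $\|r_l\|^2\le\|r_{l+1}\|\,\|r_{l-1}\|$, and (i) follows by induction.

(ii) The space $\mathscr L=(A\mathscr Y_*)^\perp$ has an orthogonal basis consisting of the $z_i$ with $|\pi_i|\le F_k$ and of one vector

$$v_{ij}=\sqrt{-\pi_j}\,z_i-\sqrt{\pi_i}\,z_j$$

for each pair. Different basis vectors involve different eigenvectors, and $v_{ij}^Hp(A)v_{ij}=0$. So the restriction of $Pp(A)$ to $\mathscr L$ is diagonal in this basis, with entries of modulus at most $F_k$. Since $r_{l-1}\in\mathscr L$ for $l\ge2$, the assertion follows from (4). □

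*Remark 3.3*
Pairing eigenvectors in order to compress a given Hermitian matrix is a known device [22], and mixing two eigenvectors is also the mechanism in Reference [7]. The main content of Theorem 3.4 is part (i): no other space does better, although GMRES chooses a new polynomial in every run.

In the last part of this section $A$ is an arbitrary non-singular matrix. The following lemma is in the spirit of Agrachev's index conditions for the solvability of quadratic systems (see Reference [23]). An algebraic counterpart is the theorem of Meshulam and Šemrl [24] on operators of small rank in non-reflexive operator spaces. We give a direct proof.

**Lemma 3.5**
Identify $\mathbb F^m$ with $\mathbb R^d$, where $d=m$ or $d=2m$. Let $Q_c\in\mathbb F^{n\times n}$ be Hermitian matrices depending polynomially on $c\in\mathbb R^d$. Suppose that for every $u\ne0$ the function $c\mapsto u^HQ_cu$ is convex and takes a negative value. Then some $Q_c$ has fewer than $m$ positive eigenvalues.

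*Proof*
By compactness there are finitely many points $c_i$ such that the sets $\{u:u^HQ_{c_i}u<0\}$ cover $S_n$. For $u\ne0$, let $\Gamma(u)$ be the average of the $c_i$ with weights proportional to $\max\{0,-u^HQ_{c_i}u\}$. The map $\Gamma$ is continuous and bounded, and it depends only on the line through $u$. By convexity, $u^HQ_{\Gamma(u)}u<0$. If $V_c$ denotes the span of the eigenvectors of $Q_c$ with positive eigenvalues, it follows that

$$\Gamma(u)\ne c\qquad\text{for all }u\in V_c\setminus\{0\}.\tag{17}$$

Suppose that $\dim V_c\ge m$ for all $c$. Let $\Pi_c$ be the spectral projector of $Q_c$ for all eigenvalues that are at least the $m$th largest one. Its range lies in $V_c$ and has real dimension at least $d$.

Let $D$ be the real dimension of $\mathbb F^n$. The set $\{(c,g)\in\mathbb R^d\times\mathbb F^n:\Pi_cg=0\}$ is semialgebraic, of dimension at most $d+(D-d)=D$. Its part with $\operatorname{rank}\Pi_c>m$ has dimension less than $D$. By the dimension formula for semialgebraic maps [25], we can choose $g\ne0$ such that

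$$Z=\{c:\Pi_cg=0\}\ \text{ is finite, and }\ \operatorname{rank}\Pi_z=m\ \text{ for all }z\in Z.$$

Let $Q_c^+$ be the positive part of $Q_c$, which is continuous in $c$. For $c\notin Z$ we have $Q_c^+g\in V_c\setminus\{0\}$. By (17), the map

$$\Phi(c)=c-\Gamma(Q_c^+g)$$

is continuous and has no zero on $\mathbb R^d\setminus Z$. Since $\Gamma$ is bounded, $\Phi$ has degree one on a large sphere. This degree is the sum of the degrees on small spheres around the points of $Z$. We obtain a contradiction by showing that each of these is even.

Let $z\in Z$. The $m$th and $(m+1)$st eigenvalues of $Q_z$ differ, so $\Pi_c$ is continuous near $z$. Choose a closed ball $B$ around $z$, containing no other point of $Z$, on which $\Pi_c$ is continuous and $\|\Pi_c-\Pi_{c'}\|<1$ for all $c,c'\in B$.

For $c\in\partial B$, the segment from $Q_c^+g$ to $\Pi_cg$ lies in $V_c\setminus\{0\}$, because $Q_c$ is positive definite on the range of $\Pi_c$. By (17), $\Phi$ is homotopic on $\partial B$, without zeros, to $c-\Gamma(\Pi_cg)$. Now put $c_t=z+t(c-z)$ for $0\le t\le1$. The vector $\Pi_{c_t}\Pi_cg$ is non-zero and lies in $V_{c_t}$, so the homotopy

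$$c_t-\Gamma(\Pi_{c_t}\Pi_cg)$$

has no zeros either.

At $t=0$ we reach the map $c\mapsto z-\Gamma(\Pi_z\Pi_cg)$. It factors through the even map $u\mapsto z-\Gamma(u)$ from the unit sphere of the range of $\Pi_z$ to $\mathbb R^d\setminus\{0\}$. That sphere has dimension $d-1$, and an even map between spheres of equal dimension has even degree. (For $d=1$ it is constant and has degree zero.) Hence the degree of $\Phi$ on $\partial B$ is even. □

Let $k_{\min}(A)$ be the least dimension of a space that removes stagnation. Let $\nu(A)$ be the least number of non-positive eigenvalues of $q(A)+q(A)^H$, where $q$ ranges over the polynomials over $\mathbb F$ of degree at most $m$ with $q(0)=0$. By Corollary 3.3, $k_{\min}(A)=\nu(A)$ for normal $A$.

**Theorem 3.6**
For every non-singular $A$,

$$E_{k+m-1}\le\inf_{\dim\mathscr Y\le k}\psi(\mathscr Y)\le E_k\tag{18}$$

and

$$\nu(A)-m+1\le k_{\min}(A)\le\nu(A).\tag{19}$$

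*Proof*
The upper bound in (18) is (6). Let $\dim\mathscr Y\le k$ and $\theta>\psi(\mathscr Y)$. Put $p_c(\zeta)=1+c_1\zeta+\dots+c_m\zeta^m$ and

$$Q_c=p_c(A)^HPp_c(A)-\theta^2I.$$

By (4), this family satisfies the assumptions of Lemma 3.5. Hence $\sigma_m(Pp_c(A))\le\theta$ for some $c$. The matrix $(I-P)p_c(A)$ has rank at most $k$, so $\sigma_{k+m}(p_c(A))\le\theta$. Letting $\theta$ decrease to $\psi(\mathscr Y)$ gives (18).

Next we show that, for every $j\ge0$,

$$E_j<1\quad\Longleftrightarrow\quad\nu(A)\le j.\tag{20}$$

This is trivial for $j\ge n$. For $j<n$, the inequality $E_j<1$ means that $\|u-q(A)u\|<\|u\|$ for some admissible $q$ and all non-zero $u$ in some space of dimension $n-j$. Then $q(A)+q(A)^H$ is positive definite on that space. Conversely, positive definiteness gives the same norm inequality for $\tau q$ with small $\tau>0$. Now (19) follows from (18), (20) and Lemma 2.1. □

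## 4. EXAMPLES, CONCLUSIONS AND REMARKS

*Example 1*
This example shows that $k$ vectors of the form (15) can do the work of $2k$ eigenvectors. Let $k\ge1$, $n=m+2k$ and $A=\operatorname{diag}(\lambda_i)$ with $\lambda_i=\tau^i$, $\tau>1$.

Let $p\in\mathscr P_m^*$ vanish at $\lambda_{k+1}$ and at the $m-1$ largest eigenvalues. It is positive at $k$ eigenvalues and negative at $k$ eigenvalues, so $F_k=0$. With the space $\mathscr Y_*$, the method therefore finds the exact solution in two runs from every initial approximation.

On the other hand, choose any $m+1$ eigenvalues and let $\ell_i$ be their Lagrange polynomials. Every $p\in\mathscr P_m^*$ satisfies $\sum_i\ell_i(0)p(\lambda_i)=1$. As $\tau\to\infty$, the number $|\ell_i(0)|=\prod_{j\ne i}\lambda_j/|\lambda_j-\lambda_i|$ tends to one for the smallest node and to zero for the others. Hence $E_{2k-1}\to1$. By (10), the asymptotic factor of every invariant subspace of dimension less than $2k$ tends to one.

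*Example 2*
Normality cannot be omitted from Theorem 3.2 or Corollary 3.3. Let $h=n-m\ge2$ and $0<\varepsilon<1$. Put $A=I+N$, where the only non-zero entries of $N$ are

$$N_{i,i+1}=\varepsilon\quad(i\ne h),\qquad N_{h,n+1-j}=2(-1)^j\varepsilon^{1-j}\quad(j=1,\dots,m).$$

The matrix $N$ is strictly upper triangular and has no zero on its superdiagonal. So the only non-zero invariant subspaces are $\operatorname{span}\{e_1,\dots,e_i\}$, where $e_i$ are the columns of $I$.

For $w=e_h+e_n$ we have $w^Hw=2$ and

$$w^HN^jw=e_h^HN^je_n=\varepsilon^{j-1}N_{h,n+1-j}=2(-1)^j\qquad(j=1,\dots,m).$$

The binomial formula gives $w^HA^jw=0$ for $j=1,\dots,m$. By Lemma 2.1, no invariant subspace of dimension less than $n-m$ removes stagnation. But for the one-dimensional space $\mathscr Y=\operatorname{span}\{A^{-1}e_h\}$, the polynomial $p(\zeta)=1-\zeta$ gives $\psi(\mathscr Y)\le\|PN\|\le\varepsilon$.

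*Example 3*
The shift $m-1$ in Theorem 3.6 has the right order. Let $m\ge6$, $s=\lfloor m/2\rfloor$ and $j=s+1-\lceil\sqrt m\,\rceil$. Choose real $s\times s$ matrices $T_1,\dots,T_m$ such that

(a) $T_1x,\dots,T_{m-1}x$ span $\mathbb C^s$ for every non-zero $x\in\mathbb C^s$;

(b) $T(a)=\sum_{i=1}^ma_iT_i$ has rank at least $j$ for every non-zero $a\in\mathbb C^m$.

Both conditions are Zariski open. Condition (a) holds if $T_1,\dots,T_{m-1}$ span the Hankel matrices, which is possible since $m-1\ge2s-1$. Condition (b) holds generically, because the matrices of rank less than $j$ form a cone of codimension $(s-j+1)^2\ge m$. Hence generic real matrices satisfy both.

Let $B$ have $s\times s$ blocks indexed by $0,\dots,m$, the non-zero ones being $B_{i,i-1}=I$ for $1\le i<m$ and $B_{m,i-1}=T_i$ for $1\le i\le m$. Then the $(m,0)$ block of $B^i$ is $T_i$ for $1\le i\le m$. For large $\tau$ put

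$$t=\tau^{3m/4},\qquad W=\operatorname{diag}(t^{-1}I,I,\dots,I,tI),\qquad A=I+\tau^{-1}WBW^{-1}.$$

Every polynomial of degree at most $m$ can be written as $\varphi(\zeta)=a_0+\sum_{i=1}^ma_i\tau^i(\zeta-1)^i$. With $a=(a_1,\dots,a_m)$,

$$\varphi(0)=a_0+\sum_{i=1}^ma_i(-\tau)^i,\qquad\varphi(A)=a_0I+t^2\hat T(a)+O(t\|a\|),\tag{21}$$

where $\hat T(a)$ has the block $T(a)$ in position $(m,0)$ and zeros elsewhere.

Let $r$ be a unit vector whose block with index $0$ is $x$. By (a) and compactness, there is $a\in\mathbb F^m$, bounded independently of $r$, with $a_m=1$ and $T(a)x=0$. For $a_0=0$ and large $\tau$, (21) gives $|\varphi(0)|\ge\tau^m/2$ and $\|\varphi(A)r\|=O(t)$. Thus $\psi(\{0\})=O(\tau^{-m/4})$, and $k_{\min}(A)=0$ for large $\tau$.

Now let $\varphi\ne0$ and $\varphi(0)=0$. Then $a\ne0$ and $a_0=O(\tau^m\|a\|)$, so that

$$\varphi(A)+\varphi(A)^H=\tau^{3m/2}\big(\hat T(a)+\hat T(a)^H\big)+O(\tau^m\|a\|).$$

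By (b) and compactness, the matrix in parentheses has at least $j$ eigenvalues below $-\delta\|a\|$, with $\delta>0$ independent of $a$. Hence $\nu(A)\ge j$ for large $\tau$, and $E_{j-1}=1$ by (20). So $m-1$ cannot be replaced by $\lfloor m/2\rfloor-\lceil\sqrt m\,\rceil$ in (18) or (19).

To summarize, whether eigenvectors are the right vectors to prescribe depends on the aim. For normal matrices they are optimal for removing stagnation and for one run, and the eigenvalues to select are those singled out by (9). For the asymptotic rate they are in general not optimal, even if $A$ is positive definite. By (14), however, $2k$ eigenvectors of a Hermitian matrix always match $k$ optimal vectors. For non-normal matrices they can fail altogether, whereas the singular vectors used in (6) remove stagnation with at most $m-1$ more vectors than necessary.

Two questions remain open here: the minimum of $\rho$ for normal matrices that are not Hermitian, and the exact shift in (18).
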